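# A Sharp Gain Threshold for Dynamic Median Consensus over Lossless Round-Robin Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the dynamic median consensus protocol of Vasiljević, Petrović, Arbanas and Bogdan tracks the median. The network is connected and undirected, and its $n$ agents broadcast in turn without packet loss. The original theorem requires a coupling gain $\beta<1/n^2$ and assumes that an internal state stays bounded. For a sufficiently small integral gain and a sufficiently large forgetting factor, we prove tracking from every initial state, without that assumption, up to $\beta=(4-O(1/n))/n^2$ for odd $n$ and $(8-O(1/n))/n^2$ for even $n$. The eventual error is at most proportional to the step size, the median may vary slowly, and outliers may vary arbitrarily. The constants 4 and 8 are optimal. Restrictions on the other two parameters are necessary, and the original hypotheses give no error bound independent of the measurements. Finally, a variant with a message counter tracks the median for every $\beta>0$, with an explicit error bound.

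## I. Introduction

Underwater sensors that share an acoustic channel have to transmit one at a time, and some of their readings may be grossly wrong. It is therefore useful for them to agree on the median of their readings using very short messages. Vasiljević et al. [1] designed such a protocol and tested it on marine robots. Each agent stores two numbers, broadcasts one of them, and uses constant gains.

Median consensus has been studied in several other settings. Continuous-time protocols appear in [2], [3], and a protocol with decaying steps on random undirected graphs in [4]. Linear convergence is obtained in [5] by ADMM and in [6] by a primal-dual method with two-way pairwise exchanges. The splitting method of [7], which also applies to the median, updates the agents sequentially. For constant data, the methods of [5]–[7] are exact, but they rely on variables attached to links or on dual variables with a prescribed sum. The protocol of [1] needs neither and aims at an approximate median.

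One-way broadcasts are known to bias averaging [8]. To our knowledge, the only result on whether this bias is harmless for the round-robin median protocol is Theorem 1 of [1]. It asserts convergence when $\gamma<\beta<1/n^2$ and $\gamma\kappa<1$, provided that $|y_i|\le 2\alpha/r_i$ along the trajectory (the notation is given below). Its argument uses approximate steady-state identities and does not treat a moving median.

**The main contribution** of this paper is a global tracking theorem for the same protocol, with the asymptotically optimal worst-case bound on $\beta$ and no hypothesis on the trajectory. It requires small $\gamma$ and large $\kappa$, and we show that such requirements cannot be omitted. The schedule gives the agents unequal votes, and the key step is a graph inequality that bounds this imbalance for all graphs and all slot orders.

Section II defines the problem and Section III proves the main theorem. Section IV analyzes the tuning parameters and proves sharpness. Section V gives the variant without gain restrictions, and Section VI concludes.

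## II. Preliminaries

### A. Problem description

The agents $1,\dots,n$, with $n\ge3$, form a connected undirected graph with edge set $E$ and Laplacian $L$. We write $i\sim j$ for distinct neighbours.

| Variable | Explanation |
|---|---|
| $z_i^k,\ x_i^k,\ y_i^k$ | measurement, estimate and internal state in slot $k$ |
| $d_i,\ r_i,\ r$ | degree, $r_i=d_i+1$, and $r=\max_i r_i$ |
| $h$ | $\lfloor n/2\rfloor+1$; a *majority* is a set of at least $h$ agents |
| $g$ | $2h-n$, equal to 1 for odd $n$ and 2 for even $n$ |
| $\nu$ | largest number of non-adjacent pairs across a cut; $\nu\le n^2/4$ |

Cycle $c\ge0$ consists of the slots $cn+1,\dots,cn+n$. Take each agent's largest measurement in cycle $c$, and let $\overline m_c$ be the $h$-th smallest of these numbers. Symmetrically, let $\underline m_c$ be the $h$-th largest of the agents' smallest measurements. For constant measurements, $[\underline m_c,\overline m_c]$ is the set of medians.

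A protocol with step size $\alpha$ *tracks the median with speed $\sigma>0$* if there is a constant $K$, its *accuracy*, with the following property. For every $\alpha>0$, every initial state and all measurements satisfying
$$|\overline m_{c+1}-\overline m_c|\le\sigma\alpha,\qquad |\underline m_{c+1}-\underline m_c|\le\sigma\alpha, \tag{1}$$
we have, for all large $c$, all slots $k$ of cycle $c$ and all $i$,
$$\underline m_c-K\alpha\le x_i^k\le\overline m_c+K\alpha. \tag{2}$$

The constant $K$ may depend on the network and the other gains. Individual measurements need not be bounded or slowly varying.

### B. Communication scheme

Agent $j$ transmits in the slots $k\equiv j \pmod n$, and all its neighbours receive the message. The labelling is arbitrary, so every round-robin order is covered. The sender and its neighbours are *active* in that slot. All other agents keep their states.

## III. Dynamic median consensus

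In the protocol of [1], each active agent $i$ responds to the sender $j$ by
$$\begin{aligned}
x_i^{k+1}&=x_i^k+\beta(x_j^k-x_i^k)+y_i^k+\frac{\alpha}{r_i}s_i^k,\qquad s_i^k=\operatorname{sign}(z_i^k-x_i^k),\\
y_i^{k+1}&=y_i^k+\gamma\,(x_j^k-x_i^k-\kappa y_i^k).
\end{aligned} \tag{3}$$
Throughout, the gains are positive and $\gamma\kappa<1$. Put
$$\varepsilon=\gamma\kappa,\qquad \lambda=1-\varepsilon,\qquad \theta=\min\{\gamma r,1/\kappa\},\qquad \delta=\beta+\theta.$$
Constants in $O(\cdot)$ are absolute.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every connected graph and every slot order. If*
$$\theta\le\beta,\qquad \kappa\ge Cr(1+\beta n^2),\qquad \mu_0:=g-\beta\nu-C(\theta n^2+\beta^2n^3)>0, \tag{4}$$
*then (3) tracks the median with speed $\mu_0/(2n)$. In particular, for an absolute constant $C'$, it tracks the median whenever*
$$\beta\le\frac{4g-C'/n}{n^2},\qquad \theta\le\frac\beta n,\qquad \kappa\ge C'r. \tag{5}$$

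We first reduce tracking to a weighted vote. We then estimate the weights and prove stability of the linear part.

### A. Reduction to a weighted vote

Without the sign term, (3) is a linear $n$-periodic system. Let $W$ be its matrix over one cycle. It fixes $(x,y)=(\mathbf 1,0)$. Call $W$ *stable* if the eigenvalue 1 is algebraically simple and all other eigenvalues lie in the open unit disc.

Left eigenvectors for the eigenvalue 1 correspond to $n$-periodic sequences $(p^k,q^k)$ for which the linear system conserves $\xi^k=p^k\cdot x^k+q^k\cdot y^k$. The sum $\sum_ip_i^k$ is independent of $k$. If the eigenvalue is simple, we normalize this sum to 1. Along (3),
$$\xi^{k+1}-\xi^k=\alpha\sum_{i\text{ active}}\frac{p_i^{k+1}s_i^k}{r_i}. \tag{6}$$
Let $w_i$ and $\hat w_i$ be the averages of $p_i^{k+1}$ and $|p_i^{k+1}|$ over the $r_i$ active slots of agent $i$ in a cycle. Define
$$\mu=\min_{S\text{ a majority}}\Big(\sum_{i\in S}w_i-\sum_{i\notin S}\hat w_i\Big). \tag{7}$$

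**Lemma 1.** *Suppose that 1 is a simple eigenvalue of $W$.*

1. *If $W$ is stable and $\mu>0$, then (3) tracks the median with every speed $\sigma<\mu$.*
2. *If $\mu\le0$, it does not track the median with any speed.*
3. *If $W$ is stable and $\sum_Sw_i\le\sum_{S^c}w_i$ for some majority $S$, tracking fails even for constant measurements.*

*Proof.* (1) The vector $(x^k-\xi^k\mathbf1,y^k)$ lies in the kernel of $(p^k,q^k)$, on which the linear system is exponentially stable. It is driven by an input bounded by a constant times $\alpha$. Write $\xi(c)=\xi^{cn+1}$. There is therefore a $K_0$, independent of $\alpha$, the measurements and the initial state, such that for all large $c$ and all $k$ in cycle $c$,
$$|x_i^k-\xi(c)|\le K_0\alpha,\qquad |\xi(c+1)-\xi(c)|\le K_0\alpha. \tag{8}$$

Let $\Delta_c=\xi(c)-\overline m_c$. If $\Delta_c>K_0\alpha$, a majority has sign $-1$ throughout the cycle. Then (1) and (6) give $\Delta_{c+1}\le\Delta_c-(\mu-\sigma)\alpha$. Otherwise $\Delta_{c+1}\le(2K_0+\sigma)\alpha$. Hence the latter bound eventually holds for all $c$. The lower side is symmetric, so (2) holds with $K=3K_0+\sigma$.

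(2) Let $S$ attain (7). Prescribe $s_i^k=-1$ on $S$ and $s_i^k=\operatorname{sign}p_i^{k+1}$ elsewhere. The cycle map is then affine. Since
$$\mathbb R^{2n}=\operatorname{range}(W-I)\oplus\operatorname{span}(\mathbf1,0),$$
some solution repeats in each cycle up to a common shift of the $x_i$. By (6), this shift is $-\alpha\mu\ge0$.

Translate the solution so that all $x_i^k\ge M$, where $M>0$ is arbitrary. The prescribed signs are produced by $z_i^k=0$ on $S$ and $z_i^k=x_i^k+s_i^k$ elsewhere. Then $\underline m_c=\overline m_c=0$, while the error is always at least $M$.

(3) Take $z_i=0$ on $S$ and $z_i=M>3K_0\alpha$ elsewhere. Start from $(M\mathbf1,0)$, so that there is no transient and (8) holds for all $c$. Whenever $K_0\alpha<\xi(c)<M-K_0\alpha$, we have $\xi(c+1)\ge\xi(c)$. Thus $\xi(c)\ge M-2K_0\alpha$ for all $c$. ∎

### B. Two graph inequalities

For a vector $v$, set $Q_i(v)=r_i\sum_{j\sim i}|v_i-v_j|$. A *wedge* is a vertex $i$ together with an unordered pair $\{j,l\}$ of its neighbours. It is *open* if $j\not\sim l$.

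The first inequality below gives the sharp constant. Its proof tests the Laplacian against a sign function, as in Kato's inequality. For the second we cut an electrical flow along level sets, as in [9].

**Lemma 2.** *Let $v\in\mathbb R^n$ and $b=Lv$. Then*
$$\sum_{\text{open wedges }(i,\{j,l\})}|v_j-v_l|\ \le\sum_{\{j,l\}\notin E}|b_j-b_l|, \tag{9}$$
$$\|Q(v)\|_1\le5n\|b\|_1,\qquad \|Q(v)\|_2\le n\sqrt{5r}\,\|b\|_2. \tag{10}$$

*Proof.* The right side of (9) is at least
$$\sum_{\{j,l\}\notin E}\operatorname{sign}(v_j-v_l)(b_j-b_l)=\sum_{\substack{(j,l):\,j\ne l\\ j\not\sim l}}\ \sum_{i\sim j}\operatorname{sign}(v_j-v_l)(v_j-v_i).$$
If $i\sim l$, pair a term with the one obtained by exchanging $j$ and $l$. Their sum is $|v_j-v_l|$, and each open wedge occurs once in this way. If $i\not\sim l$, exchange $i$ and $j$ instead. The two terms sum to
$$(v_j-v_i)\big[\operatorname{sign}(v_j-v_l)-\operatorname{sign}(v_i-v_l)\big]\ge0.$$
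This proves (9).

For (10), give the vertices distinct ranks $R_i\in\{1,\dots,n\}$ in nondecreasing order of $v_i$. For each cut between consecutive ranks, the sum of $|v_i-v_j|$ over crossing edges equals the sum of $b$ above the cut. This is at most $\|b\|_1/2$. Summing over the cuts gives
$$\sum_{\{i,j\}\in E}|v_i-v_j|\,|R_i-R_j|\le n\|b\|_1/2.$$

Let $d_i^-$ count the neighbours of $i$ of lower rank, and let $T_i^-$ be the sum of $|v_i-v_j|$ over them. Define $d_i^+$ and $T_i^+$ likewise for higher ranks. List the lower neighbours in decreasing rank. The $t$-th has $R_i-R_j\ge t$, and $v_i-v_j$ is nondecreasing in $t$. By Chebyshev's sum inequality, these edges contribute at least $T_i^-(d_i^-+1)/2$. The same holds for higher neighbours, so
$$\sum_i(d_i^\pm+1)T_i^\pm\le n\|b\|_1.$$

Since $T_i^--T_i^+=b_i$, we have $Q_i\le2(d_i^-+1)T_i^-+2d_i^+T_i^++r_i|b_i|$. Summation proves the first bound. The cut estimate also gives $T_i^\pm\le\|b\|_1/2$, so $\|Q\|_\infty\le r\|b\|_1$. The second bound follows from $\|Q\|_2^2\le\|Q\|_1\|Q\|_\infty$. ∎

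### C. The voting weights

Number the active slots of agent $i$ backwards by $\rho=0,\dots,d_i$. Here $\rho=0$ is the last neighbour's slot before $i$ transmits, and $\rho=d_i$ is its own slot. Let $\rho_{ij}$ be the number of neighbour $j$'s slot. With $i$ fixed, write $p_\rho,q_\rho$ for $p_i^{k+1},q_i^{k+1}$ in slot $\rho$.

**Lemma 3.** *Let $\delta r\le1/2$. Each agent has sequences $\phi_\rho,u_\rho$, depending only on $d_i$ and the gains, such that, with $u^0_\rho=d_i/2-\rho$,*
$$|\phi_\rho-1|\le\tfrac23\delta r_i,\qquad |\phi_\rho-1-\beta u_\rho^0|\le(\theta+\beta\delta r)r_i,\qquad |u_\rho-u_\rho^0|\le r_i/6. \tag{11}$$
*The sequence $(p^k,q^k)$ is unique up to scale and satisfies*
$$p_\rho=w_i\big(1+(\beta+1/\kappa)u_\rho\big), \tag{12}$$
*where $w$ is the positive solution, unique up to scale, of*
$$\sum_{j\sim i}(w_i\phi_{ij}-w_j\phi_{ji})=0\qquad\text{for all }i. \tag{13}$$
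*Here $\phi_{ij}$ is agent $i$'s sequence at $\rho_{ij}$. If $\kappa\ge r$, then $0<p_\rho<2w_i$ and the eigenvalue 1 is simple.*

*Proof.* Put $f_\rho=\beta p_\rho+\gamma q_\rho$. Comparing coefficients shows that conservation of $\xi$ is equivalent to
$$p_{\rho+1}=p_\rho-f_\rho+J_i\,1_{\{\rho=d_i\}},\qquad q_{\rho+1}=\lambda q_\rho+p_\rho. \tag{14}$$
Indices are taken modulo $r_i$, and $J_i$ is the sum of the values of $f$ of all agents active in $i$'s slot. Averaging over $\rho$ gives $J_i=r_i\bar f$ and $\bar f=(\beta+1/\kappa)\bar p$.

For a periodic sequence $u$ of mean zero, let $\Gamma_\varepsilon u$ be the periodic solution of mean zero of $a_{\rho+1}=\lambda a_\rho+u_\rho$. This is a cyclic convolution with kernel $\lambda^t/(1-\lambda^{r_i})$, $0\le t\le d_i$. The kernel has sum $1/\varepsilon$, and its values lie in an interval of length 1. Subtracting a constant from it does not change $\Gamma_\varepsilon u$. Thus, in the maximum norm,
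$$\|\Gamma_\varepsilon\|\le\min\{r_i/2,1/\varepsilon\}.$$
In the limit $\varepsilon\to0$, we also get $\|\Gamma_0\|\le r_i/2$.

When $\bar f=1$, write $\phi=f$ and $u=p-\bar p$. Then (14) becomes
$$u=u^0-\Gamma_0(\phi-1),\qquad \phi-1=(\beta+\gamma\Gamma_\varepsilon)u.$$
The operator $\Gamma_0(\beta+\gamma\Gamma_\varepsilon)$ has norm at most $\delta r/2\le1/4$. There is therefore a unique solution, and $\|u\|_\infty\le2d_i/3$. Substitution gives (11).

For general $\bar f$, the unique solution is $\bar f$ times this one. As $\bar p=w_i$, this proves (12). The remaining condition $J_i=r_i\bar f$ is (13). Since $\phi\ge2/3$, these are the balance equations of an irreducible continuous-time Markov chain. Their solutions are the multiples of one positive vector.

If $\kappa\ge r$, then $(\beta+1/\kappa)\|u\|_\infty<1$, so $0<p_\rho<2w_i$. The left eigenvector is then not orthogonal to $(\mathbf1,0)$. Since it is unique, the eigenvalue is algebraically simple. ∎

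**Lemma 4.** *Let $\delta n\le1/20$, and scale $w$ so that $\sum_iw_i=n$. Every majority $S$ satisfies*
$$\sum_Sw_i-\sum_{S^c}w_i\ge g-\beta\nu-5\theta n^2-105\delta^2n^3.$$

*Proof.* Given $b\perp\mathbf1$, solve $Lv=b$. Multiplying (13) by $v_i$ and summing gives
$$w\cdot b=-\sum_i\sum_{j\sim i}w_i(\phi_{ij}-1)(v_i-v_j). \tag{15}$$
By (10) and (11), $|w\cdot b|\le5\delta n\|w\|_\infty\|b\|_1$. Take $b$ to be the $i$-th unit vector minus $\mathbf1/n$. This gives $|w_i-1|\le10\delta n\|w\|_\infty$. Hence $\|w\|_\infty\le2$ and $|w_i-1|\le20\delta n$, and so
$$\big|w_i(\phi_{ij}-1)-\beta(d_i/2-\rho_{ij})\big|\le(\theta+21\delta^2n)r_i.$$

Now let $s=1$ on $S$ and $s=-1$ elsewhere, and take $b=s-\bar s\mathbf1$, where $\bar s$ is the mean of $s$. Then $\|b\|_1\le n$ and $w\cdot s\ge g+w\cdot b$. By (10) and (15),
$$|w\cdot b|\le\beta|B|+5n^2(\theta+21\delta^2n),\qquad B=\sum_i\sum_{j\sim i}(d_i/2-\rho_{ij})(v_i-v_j).$$

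It remains to show that $|B|\le\nu$. Since $\sum_i(Lv)_i=0$, we may replace $d_i/2$ by $(d_i-1)/2$ in $B$. Let $o(i,j,l)=1$ if $i,j,l$ transmit in this cyclic order, and $-1$ otherwise. Then
$$\frac{d_i-1}2-\rho_{ij}=-\frac12\sum_{l\sim i,\ l\ne j}o(i,j,l).$$
Consequently,
$$B=-\frac12\sum_{\text{wedges }(i,\{j,l\})}o(i,j,l)(v_l-v_j).$$
The three wedges of a triangle cancel, because $o$ is invariant under cyclic permutations. Only open wedges remain, and (9) gives
$$|B|\le\frac12\sum_{\{j,l\}\notin E}|s_j-s_l|\le\nu.\qquad ∎$$

### D. Stability

Let $\mathcal S$ be the sector of nonzero complex numbers with $|\arg a|\le2\pi/3$. It is closed under inversion, positive scaling and addition of positive reals. Moreover,
$$|a+t|\ge(|a|+t)/2\qquad(a\in\mathcal S,\ t\ge0). \tag{16}$$

**Lemma 5.** *If $\theta\le\beta\le1/(3000\,n\sqrt r)$ and $\kappa\ge3000\,r(1+\beta n^2)$, then $W$ is stable.*

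*Proof.* The eigenvalue 1 is simple by Lemma 3. Suppose that a nonzero complex solution of the linear system is multiplied by $\zeta$ in each cycle, where $|\zeta|\ge1$ and $\omega:=\zeta-1\ne0$. Let $X_i$ be the value sent by agent $i$ in cycle 0, and put
$$V=\omega X,\qquad Q=Q(X),\qquad U_i=r_i|V_i|+\sum_{j\sim i}|V_j|.$$
Then $|\omega|Q_i/r_i\le U_i$. Also $\|U\|\le2r\|V\|$ in both the Euclidean and the maximum norm.

*One agent over one period.* Fix $i$, and number its active slots forwards by $t=0,\dots,d_i$, starting from its own slot in cycle 0. Let $x_t,y_t$ be its states before these slots. From neighbour $j$ it receives $X_j$ if $j>i$, and $X_j+V_j$ if $j<i$. Let $e_t$ be the transmitted value minus $x_t$, and let $\Sigma_i=\sum_t|e_t|$. Then
$$x_{t+1}=x_t+\beta e_t+y_t,\qquad y_{t+1}=\lambda y_t+\gamma e_t,\qquad (x_{r_i},y_{r_i})=\zeta(x_0,y_0).$$

Put $\tau_m=\sum_{l=0}^{m-1}\lambda^l$ and $\tau=\tau_{r_i}$, so that $\gamma\tau\le\theta$. We have
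$$(\omega+\varepsilon\tau)y_0=\gamma\sum_t\lambda^{d_i-t}e_t.$$
The factor $\omega+\varepsilon\tau=\zeta-\lambda^{r_i}$ has modulus at least $1-\lambda^{r_i}=\varepsilon\tau$, and hence also at least $|\omega|/2$. Summing the increments of $x_t$ yields
$$V_i=(\beta+H_i)\sum_te_t+\omega H_i\sum_t\frac{\tau_{d_i-t}}\tau e_t,\qquad H_i=\frac{\gamma\tau}{\omega+\varepsilon\tau}, \tag{17}$$
with $|\omega H_i|\le2\gamma\tau\le2\beta$.

The formula for $y_0$ gives $|y_t-y_0|\le2\gamma\Sigma_i$. Summing $|y_{t+1}|\le\lambda|y_t|+\gamma|e_t|$ and using $|\zeta|\ge1$ gives $\sum_t|y_t|\le\Sigma_i/\kappa$. In the identity
$$x_t-X_i-\frac t{r_i}V_i=\sum_{l=0}^{d_i}\Big(1_{\{l<t\}}-\frac t{r_i}\Big)(\beta e_l+y_l),$$
the coefficients sum to zero and have modulus at most 1. Either bound on $y$ may therefore be used, and the right side has modulus at most $(\beta+2\theta)\Sigma_i$. Thus $|x_t-X_i|\le|V_i|+3\beta\Sigma_i$. Since $6\beta r\le1$, it follows that
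$$\Sigma_i\le2(Q_i/r_i+U_i),\qquad \Big|\sum_te_t+(LX)_i\Big|\le2U_i+6\beta Q_i. \tag{18}$$
In particular $V\ne0$, since otherwise $X$, all $e_t$ and all $y_t$ would vanish.

*The case $|\omega|>1$.* Here (17) and (18) give $|V_i|\le5\beta\Sigma_i\le20\beta U_i\le40\beta r\|V\|_\infty$ for every $i$. This is impossible.

*The case $|\omega|\le1$.* From $|\zeta|\ge1$ we get $\operatorname{Re}\omega\ge-|\omega|^2/2$. Hence $\omega,H_i\in\mathcal S$, and $|H_i|\le2|\beta+H_i|$. Put $F_i=V_i/(\beta+H_i)$. By (17) and (18),
$$|F_i+(LX)_i|\le2|\omega|\Sigma_i+2U_i+6\beta Q_i\le10U_i+6\beta Q_i.$$

Use Euclidean norms from now on, and let $\eta=19\beta n\sqrt r\le1/2$. Applying (10) to the real and imaginary parts of $X$ gives $\|F+LX\|\le20r\|V\|+\eta\|LX\|$. Together with $\|L\|\le2r$, this implies
$$\|F+LX\|\le40r\|V\|+2\eta\|F\|,\qquad |\omega|\,\|F\|\le23r\|V\|. \tag{19}$$

Since $1/H_i=\kappa+\omega/(\gamma\tau)$, we have $\operatorname{Re}H_i\ge\kappa|H_i|^2-|\omega||H_i|$. Define
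$$P=\beta\|F\|^2+\kappa\sum_i|H_iF_i|^2>0.$$
Using $|H_iF_i|\le2|V_i|$ and (19), we obtain
$$\operatorname{Re}V^*F\ge P-46r\|V\|^2.$$
Also,
$$\operatorname{Re}V^*LX=(\operatorname{Re}\omega)X^*LX\ge-\tfrac12V^*LV\ge-r\|V\|^2.$$
Adding these inequalities and using (19) again gives
$$P\le87r\|V\|^2+2\eta\|V\|\|F\|\le(87r+2\eta^2/\beta)\|V\|^2+P/2.$$
By Cauchy–Schwarz, $\|V\|^2\le(\beta+1/\kappa)P$. Therefore
$$1\le1444\,r(1+\beta n^2)(\beta+1/\kappa)\le1444\Big(\frac2{3000}+\frac1{3000^2}\Big)<1,$$
a contradiction. ∎

*Proof of Theorem 1.* Condition (4) gives $\beta^2n^3<2/C$ and $\delta\le2\beta$. For large $C$, Lemmas 3–5 therefore apply. Thus $W$ is stable and $\hat w=w$. In the scaling $\sum_iw_i=n$, we have $\sum_ip_i^k<2n$, and every majority outweighs its complement by at least $\mu_0$. Hence $\mu>\mu_0/(2n)$, and Lemma 1 proves tracking.

Under (5), we have $\beta n^2\le8$, $\beta\nu\le g-C'/(4n)$ and $\theta n^2+\beta^2n^3\le72/n$. So $C'=300C$ ensures (4). ∎

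## IV. Analysis of tuning parameters

### A. Sharpness

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. If $\delta\le1/(2n)$, then (3) fails to track the median, for every slot order, in each of these cases:*

- *(a) the graph is a star, $\kappa\ge n$, and $\beta n^2/4\ge g+C_1(\beta n+\theta n^2+\beta^2n^3)$;*
- *(b) the graph is a star, $\kappa\ge n$, and $\delta n^2\ge C_1$;*
- *(c) the graph is complete and $\kappa\le n/72$.*

*In (a) and (b), if the hypotheses of Lemma 5 also hold, tracking fails for constant measurements.*

*Proof.* On the star, let $\phi$ be the sequence of the centre. Apply (13) at each leaf. After scaling, the leaves have weights $\phi_0,\dots,\phi_{n-2}$ and the centre has weight $1+O(\delta)$. All weights lie in $[2/3,4/3]$. By Lemmas 1 and 3, it suffices to find a majority $S$ that does not outweigh $S^c$.

(a) Let $S^c$ consist of the leaves with $\rho<n-h$. By (11),
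$$\sum_{S^c}w_i-\sum_Sw_i=-g+\frac{\beta n^2}4+O(\beta n+\theta n^2+\beta^2n^3).$$
This is nonnegative for large $C_1$.

(b) The hypotheses give $n\ge2C_1$, so we may assume $n\ge6$. Let $\varpi=e^{2\pi\mathrm i/n}$ and $\hat\phi=n^{-1}\sum_{\rho=0}^{n-1}\phi_\rho\varpi^{-\rho}$. Taking this Fourier coefficient in (14) gives
$$(\varpi-1+Z)\hat\phi=Z\varpi,\qquad Z=\beta+\frac\gamma{\varpi-1+\varepsilon}.$$
Since $\varpi-1\in\mathcal S$, two applications of (16) show that $|Z|$ is within absolute constant factors of $\delta$. Hence $|\hat\phi|\ge c_1\delta n$ for an absolute $c_1>0$.

Let $S$ consist of the $h$ lightest agents, and let $t$ be the largest weight in $S$. Since $\sum_\rho|\phi_\rho-t|\ge n|\hat\phi|$,
$$\sum_{S^c}w_i-\sum_Sw_i=\sum_i|w_i-t|-gt\ge c_1\delta n^2-4.$$
This is positive for large $C_1$.

(c) By cyclic symmetry all $w_i$ are equal. In each slot the agents occupy every position $\rho$ once, so $\sum_ip_i^k=nw_1\ne0$ and the eigenvalue 1 is simple. The mean of $|u^0_\rho|$ is at least $2n/9$. By (11), the mean of $|u_\rho|$ is at least $n/18$. Now (12) gives
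$$\frac{\hat w_i}{w_i}\ge\frac n{18\kappa}-1\ge3\ge\frac h{n-h}.$$
Thus $\mu\le0$, and Lemma 1 applies. ∎

Keep the conditions on $\theta$ and $\kappa$ in (5), and let $\delta\le1/(2n)$. The star then fails for every $\beta\ge(4g+C''/n)/n^2$, with $C''$ absolute: use (b) if $\beta n^2\ge C_1$, and (a) otherwise. The worst-case threshold in this regime is therefore
$$\beta=\frac{4g+O(1/n)}{n^2}.$$
Parts (b) and (c) show that the orders $\theta=O(n^{-2})$ and $\kappa=\Omega(r)$ are also needed in the worst case.

### B. The complete topology

The experiments of [1] assume a complete graph. For that graph, Lemma 1 gives a larger gain range with explicit constants.

**Proposition 1.** *On the complete graph, if $\gamma<\beta$, $\delta\le1/(2n)$ and $\kappa\ge n$, then (3) tracks the median with every speed below $g/n$.*

*Proof.* In the linear system, the difference of any two agents' states is multiplied in each slot by
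$$\begin{pmatrix}1-\beta&1\\-\gamma&\lambda\end{pmatrix}.$$
Its determinant lies in $(0,1)$, and its characteristic polynomial is positive at $\pm1$. Both eigenvalues therefore lie in the open unit disc. On states common to all agents, the eigenvalues are 1 and $\lambda$. So $W$ is stable. By Lemma 3 and symmetry, $\hat w_i=w_i=1/n$, and $\mu=g/n$. ∎

### C. The original hypotheses

The definition of convergence in [1] allows an unspecified tolerance. The next example shows that, under the hypotheses of [1], this tolerance cannot be independent of the measurements.

**Proposition 2.** *Take the complete graph with $n=3$ and $\alpha=3$. For all sufficiently small $0<\gamma<\beta$, there is $\kappa\in(1/4,1/2)$ with the following property. One periodic trajectory, with $|y_i^k|<2\alpha/r_i$, solves (3) for the constant measurements $z=(1,-M,-M)$ for every $M\ge1$.*

*Proof.* Give agents 2 and 3 equal states and sign $-1$. Give agent 1 the signs $-1,1,1$ in slots $1,2,3$. The differences $e=x_1-x_2$ and $f=y_1-y_2$ satisfy
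$$e^{k+1}=(1-\beta)e^k+f^k+s_1^k+1,\qquad f^{k+1}=\lambda f^k-\gamma e^k.$$

A 3-periodic solution has means $\bar e=4/(3(\beta+1/\kappa))$ and $\bar f=-\bar e/\kappa$. The equations for its mean-zero part are nonsingular at $\beta=\gamma=0$. So the solution exists for small gains and is continuous in $\kappa$. As $\beta,\gamma\to0$, uniformly for $\kappa\in[1/4,1/2]$,
$$(e^1,e^2,e^3)\to\tfrac{4\kappa}3(1,1,1)+\big(\tfrac23,-\tfrac23,0\big),\qquad f^k\to-\tfrac43.$$

The corresponding periodic $y_2$ has mean $e^1/(3\kappa)$, and its oscillation tends to zero. The displacement of $x_2$ over a cycle is
$$(\beta+1/\kappa)e^1-3\ \longrightarrow\ \frac2{3\kappa}-\frac53.$$
This changes sign on $[1/4,1/2]$. Choose $\kappa$ so that the displacement vanishes. Then $\kappa\to2/5$, and the whole trajectory is periodic.

With $x_2^1=0$, we obtain
$$x_2^k\to0,\qquad (x_1^1,x_1^2,x_1^3)\to\big(\tfrac65,-\tfrac2{15},\tfrac8{15}\big),\qquad y_2^k\to1,\qquad y_1^k\to-\tfrac13.$$
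For small gains the prescribed signs are therefore the true signs for every $M\ge1$, and $|y_i^k|<2$. ∎

The median here is $-M$, so the error is arbitrarily large. The initialization $x^0=z^0$ of [1] can be met by adding one preceding slot, after which the measurements step to the values above. The update in that slot is invertible and changes $y$ by $o(1)$.

## V. A protocol without gain restrictions

The imbalance arises because a constant gain favours recent messages. It can be removed by the sum-weight idea of [10], [11]. Under a round-robin schedule the weights are known locally, so they need not be transmitted.

Let $t_i$ count the messages received by agent $i$ since it last transmitted. Each active agent first updates this counter, with the sender resetting it to zero. It then sets
$$x_i^{k+1}=x_i^k+\frac1{1+\beta t_i}\Big(\beta(x_j^k-x_i^k)+\frac\alpha{r_i}s_i^k\Big). \tag{20}$$
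The counter replaces $y_i$, and each message is still one number.

**Theorem 3.** *For every connected graph, every slot order and every $\beta>0$, rule (20) tracks the median with every speed $\sigma<g/(n+\beta|E|)$. If $D$ is the diameter, one may take*
$$K=10+\frac{30\,nD\sqrt{1+\beta r}}\beta.$$

*Proof.* After one cycle all counters are correct, and $\sum_i(1+\beta t_i)=N:=n+\beta|E|$. Define $\xi=N^{-1}\sum_i(1+\beta t_i)x_i$. Apart from sign terms, each receiver's summand gains $\beta x_j$ in slot $j$, and the sender's summand loses $\beta d_jx_j$. Thus (6) holds with all coefficients $p_i^{k+1}$ replaced by $1/N$, and the margin is $g/N$. By the argument of Lemma 1, it remains to establish (8).

Let $X$ and $X+V$ be the vectors of values sent in two consecutive cycles. Let $\Lambda=\operatorname{diag}(1+\beta d_i)$, and let $A_<$ be the strictly lower triangular part of the adjacency matrix. Summing the updates of $(1+\beta t_i)x_i$ between two transmissions gives
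$$(\Lambda-\beta A_<)V=-\beta LX+\alpha\tilde s,\qquad \|\tilde s\|_\infty\le1.$$
Hence $\mathcal E=X^{\mathsf T}LX$ satisfies
$$\beta(\mathcal E_{\rm next}-\mathcal E)=2\alpha V^{\mathsf T}\tilde s-V^{\mathsf T}(I+\Lambda)V\le n\alpha^2-V^{\mathsf T}\Lambda V.$$
So $\mathcal E$ never rises by more than $n\alpha^2/\beta$. It falls by at least that amount unless $V^{\mathsf T}\Lambda V\le2n\alpha^2$.

In the latter case, $\|\Lambda^{-1/2}\beta A_<\Lambda^{-1/2}\|_2\le1$ implies $\beta\|LX\|_2\le4\alpha\sqrt{n(1+\beta r)}$. The spread $\Omega=\max_iX_i-\min_iX_i$ satisfies $\Omega^2\le D\mathcal E$ and $\mathcal E\le\Omega\|LX\|_1$, so $\mathcal E\le nD\|LX\|_2^2$. It follows that eventually
$$\mathcal E\le\frac{17\alpha^2n^2D(1+\beta r)}{\beta^2},\qquad \Omega\le\Omega_0:=\frac{5\alpha nD\sqrt{1+\beta r}}\beta.$$

Every estimate in cycle $c$ is within $\alpha$ of a convex combination of values sent in cycles $c-1$ and $c$. The first value sent in cycle $c$ is within $\alpha$ of the range of those sent in cycle $c-1$. All estimates in cycle $c$, and their convex combination $\xi(c)$, thus lie in an interval of length $2\Omega_0+3\alpha$. Also $|\xi(c+1)-\xi(c)|\le\alpha$. This proves (8) with $K_0=2\Omega_0/\alpha+3$, and $3K_0+\sigma\le K$. ∎

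## VI. Conclusion

For connected undirected networks with lossless round-robin communication, small $\gamma$ and large $\kappa$, the protocol of [1] has worst-case gain threshold $(4+O(1/n))/n^2$ for odd $n$ and $(8+O(1/n))/n^2$ for even $n$. Below the threshold it tracks a slowly moving median from any initial state, with an eventual error at most proportional to $\alpha$.

The constants in Theorem 1 are large, so its gain bound exceeds $1/n^2$ only for large $n$, and its accuracy $K$ is not given in closed form. Lemma 1, Proposition 1 and Theorem 3 apply to every $n\ge3$. Packet loss, which [1] examines experimentally, is not covered by this analysis.
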